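# Asynchronous Learning over Networks without Acknowledgments: Exact Averaging with Sublinear Packets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an asynchronous network, an agent knows whom it hears but not who hears it. The agents therefore acquire random and unequal influence, which degrades learning. The known exact remedy for rapidly changing networks of $N$ agents attaches an $N$-dimensional vector to every packet. We show that this overhead can be reduced polynomially. Assume that the agents have labels and a common random string, and that the combination matrices are independent of that string, mix in $t$ rounds, and keep influences within a factor $\kappa$ of uniform. Then, with high probability, all agents obtain the *exact* average of their $M$-dimensional vectors in $\mathrm{poly}(t,\kappa,\log N)$ rounds, with packets of size $(M+\sqrt{MN})\,\mathrm{poly}(t,\kappa,\log N)$. We also prove a converse for well-conditioned linear strategies on networks whose links rarely repeat, allowing signed weights and arbitrary data-independent headers. On uniform gossip with packet loss, such a strategy cannot be exact in subpolynomial time unless its packets have size $N^{1/4-o(1)}$. If each packet carries polylogarithmically many vectors, headers of $N^{1\pm o(1)}$ bits are necessary and sufficient.

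## I. Introduction

Zhao and Sayed [1], [2] studied diffusion learning with random step-sizes, link failures and topologies. Their combination matrices are only left-stochastic, because an agent can normalize the weights that it applies but not the weights that others apply to it. The agents consequently agree on a randomly weighted average. The mean of the weights is a Perron vector $\bar p$, and their second-moment matrix is the matrix $P_p$ of [2]. A nonuniform $\bar p$ biases the solution when the local costs have different minimizers. The excess of the diagonal of $P_p$ over $\{\bar p_k^2\}$ raises the steady-state error above that of a synchronous network [2], [3]. Related errors in consensus and push-sum are studied in [4], [5].

Several remedies are known. Push-sum [6] is exact if every sender knows its number of receivers. Running sums [7] tolerate losses, but must wait for each link to reappear. Methods based on minima of random variables [8] need no feedback, but their cost grows as the inverse square of the accuracy. For fixed directed networks, [9], [10] correct the influences by exchanging $N$-dimensional vectors. The work closest to ours is that of Liang, Song and Yuan [11], who obtained exact convergence over time-varying networks without knowledge of out-degrees. Their method is deterministic, needs only connectivity and weights bounded below, and uses packets of size $M+N$.

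On the negative side, deterministic anonymous agents cannot average without knowing their out-degrees [12], and counting requires $\Omega(N/B)$ rounds of $B$-bit messages in some directed networks of diameter two [13]. Neither result covers labeled agents in a well-mixed random network. This leaves three questions:

- Can the asynchronous errors be removed exactly with packets much shorter than $N$?
- Which properties of the network make this possible?
- Could packets of polylogarithmic size suffice?

Let a packet carry $d$ data vectors and a header of $B$ bits. Up to factors polynomial in $t$, $\kappa$ and $\log N$, Theorem 1 shows that every $(t,\kappa)$-balanced network (Definition 1) can average exactly with

$$
d\approx G,\qquad B\approx N/G,\qquad\text{for any }1\le G\le\sqrt N. \tag{1}
$$

After damping the weights, this covers the model of [2] whenever its mean matrix mixes well, $\bar p$ is roughly uniform, and no agent receives a large total weight in one round. The agents need only bounds on these quantities.

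Conversely, Theorem 2 implies that on uniform gossip with packet loss, an exact linear strategy with subpolynomial running time and condition number needs

$$
d^2(B+d^2)\ge N^{1-o(1)}. \tag{2}
$$

The exponents in (1) and (2) agree when $d=N^{o(1)}$. For larger $d$ a gap remains. We do not prove a converse for ill-conditioned or nonlinear strategies, and we have not optimized the polynomial factors.

The construction tracks coefficients in the headers, as in [9]–[11], but keeps one distributed table of them instead of a full vector at every agent. It also uses iterative refinement, voter-model duality [14], and randomized hypercube routing [15]. The converse uses conditioning on random samples, as in correlation rounding [16], an entropy inequality of the type in [17], and information bounds on adaptive choices [18]. Longer proofs appear in the appendices.

*Notation*: We write $\mathbf 1$ for the all-ones vector, $\|\cdot\|$ for the Euclidean norm, and $\langle\cdot,\cdot\rangle$ for the inner product. The symbols $H(\cdot)$ and $I(\cdot\,;\cdot)$ denote entropy and mutual information in nats. The notation $\widetilde O$ hides powers of $\log N$.

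## II. Network Model

### A. Communication without Acknowledgments

Agent $k$ holds $x_k\in\mathbb R^M$, such as a local gradient, and wants $\bar x=\frac1N\sum_\ell x_\ell$. Round $i$ is described by a left-stochastic matrix $A_i=[a_{\ell k}(i)]$. Every agent broadcasts one packet, and agent $k$ receives the packet of $\ell$ if $a_{\ell k}(i)>0$. Agent $k$ knows only the $k$-th column of $A_i$. A packet has a *payload* of at most $d$ vectors and a *header* of at most $B$ bits. Headers never depend on the data.

**Assumption 1 (Agents).** The agents have labels $1,\dots,N$, know $N$ and the round index, and share a random string that is independent of $\{A_i\}$. Local memory and computation are unrestricted. ∎

### B. Balanced Networks

Let $\Phi_{i,j}=A_{i+1}\cdots A_j$. Its $(\ell,k)$ entry is the weight that diffusion gives to the value of agent $\ell$ at time $i$ in the value of agent $k$ at time $j$.

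**Definition 1 (Balance).** The sequence $A_1,\dots,A_T$ is $(t,\kappa)$-*balanced* if:

1. every row sum of $\Phi_{i,j}$ is at most $\kappa$ whenever $j-i\le t$;
2. every entry of $\Phi_{i,i+t}$ lies in $[1/(\kappa N),\,\kappa/N]$. ∎

Balance does not require any link to recur. It holds in the following case of the model in [2], where the entries of $A_i$ may be arbitrarily correlated.

**Assumption 2 (Random combination matrices).** The $A_i$ are independent and identically distributed, with mean $\bar A$ and Perron vector $\bar p$. For some $\kappa_0\ge1$ and $0<g\le1$, the row sums of $A_i$ are at most $\kappa_0$, we have $1/\kappa_0\le N\bar p_k\le\kappa_0$ for all $k$, and

$$
\tfrac12\sum_{k,\ell}\bar p_k\bar a_{\ell k}(y_\ell-y_k)^2\ge g\,\mathrm{Var}_{\bar p}(y)\qquad\text{for all }y\in\mathbb R^N. \tag{3}
$$

**Lemma 1 (Random networks are balanced).** Fix $\zeta\ge1$. Under Assumption 2, there are $\eta\in(0,1]$ and $t=\mathrm{poly}(\kappa_0,1/g,\log N)$, depending only on $(N,\kappa_0,g,\zeta)$, such that the matrices $I+\eta(A_i-I)$, $i\le T$, are $(t,2\kappa_0^2)$-balanced with probability at least $1-TN^{-\zeta}$.

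*Proof:* See Appendix A. ∎

## III. Exact Averaging with Sublinear Packets

Fix a $(t,\kappa)$-balanced sequence. The strategy repeatedly computes an inaccurate sum together with an exact list of its terms. It records the outstanding error in a table and uses that table to weight the next sum. The difficulty is that no agent can be addressed and the table does not fit in a packet.

Set $\delta=1/(64\kappa^5)$. Until Theorem 1, let $G$ be a power of two with $2/\delta\le G\le\delta^2\sqrt N$. Define the integer $h$ and the numbers $\lambda,\varepsilon$ by

$$
\frac{\delta}{2\kappa}<\lambda\triangleq\frac{G2^h}{N}\le\frac\delta\kappa,\qquad \varepsilon\triangleq\frac{\delta}{\log_2N}. \tag{4}
$$

Then $h\ge1$ and $\varepsilon h\le\delta$. Each operation below uses fresh random bits.

### A. Sampling Other Agents

Since $\Phi_{i,i+t}$ is positive, information that everyone forwards reaches every agent in $t$ rounds. We call this *flooding*.

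A *relay with $v$ samples* also takes $t$ rounds. Each agent has $vu$ slots, where $u=\lceil t\kappa/\varepsilon\rceil$, and initially fills all of them with its own item. In each round it broadcasts its slots. Each slot of agent $k$ then independently chooses an agent $\ell$ with probability $a_{\ell k}(i)$ and copies a uniformly chosen slot of $\ell$. At the end, the first $v$ slots are the agent's samples.

Let $\sigma_a$ be the agent from which sample $a$ originated.

**Lemma 2 (Relay).** For a sample $a$ of agent $k$, the law of $\sigma_a$ is the $k$-th column of the product $\Phi$ over the relay. For nonnegative functions $f,f'$ and samples $a'\ne a$,

$$
\mathbb E f(\sigma_a)f'(\sigma_{a'})\le \mathbb Ef(\sigma_a)\,\mathbb Ef'(\sigma_{a'})+\gamma_{aa'},\qquad
\sum_{a'\ne a}\gamma_{aa'}\le\varepsilon\,\mathbb E f(\sigma_a)f'(\sigma_a), \tag{5}
$$

where $\gamma_{aa'}\ge0$ and the sum is over the samples of all agents.

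*Proof:* Trace the samples backward. Two traces move independently until they occupy the same slot, and together afterward. Couple them to two independent traces, and let $\gamma_{aa'}$ be the expectation of $f(\sigma_a)f'(\sigma_a)$ on the event that these meet. This gives the first inequality.

Now condition on the trace of $a$. At each of the $t$ earlier times, the row-sum bound shows that on average at most $\kappa v$ other independent traces are at its agent. Each of them is in its slot with probability $1/(vu)$. The expected number of meetings is thus at most $t\kappa/u\le\varepsilon$. ∎

Next, run $h$ consecutive relays with two samples. Fix a source agent, let $X_0$ be its indicator, and put

$$
X_{i+1}(k)=X_i(\sigma_{k,1})+X_i(\sigma_{k,2}).
$$

Call a probability vector *flat* if its entries are at most $\kappa/N$.

**Lemma 3 (Doubling).** For every agent $k$ and every flat $\alpha$,

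$$
\frac{2^i}{\kappa N}\le\mathbb EX_i(k)\le\frac{\kappa2^i}{N}\qquad(1\le i\le h), \tag{6}
$$

$$
\mathbb E\langle\alpha,X_i\rangle^2\le\frac{3\kappa^24^i}{N^2}\qquad(0\le i\le h), \tag{7}
$$

$$
\mathbb EX_h(k)(X_h(k)-1)\le\frac{5\delta\kappa2^h}{N}. \tag{8}
$$

*Proof:* See Appendix B. ∎

### B. Storing and Joining Records

A *family* consists of $G$ indexed records held by $G$ distinct agents, called their hosts. To *spread* a family, run $h$ relays with two samples. Initially only the hosts have nonempty items. After each relay, an agent's item becomes its first nonempty sample, or is empty if both samples are empty. Let $S_b$ be the set of agents that finish with record $b$. These sets are disjoint.

**Lemma 4 (Spreading).** For every $b$, $\ \mathbb E|S_b|\ge2^h/(2\kappa)$ and $\mathbb E|S_b|^2\le3\kappa^24^h$.

*Proof:* See Appendix C. ∎

Spreading is unlikely to deliver a record to a prescribed agent. However, when $G$ is below $\sqrt N$, two prescribed records meet at *some* agent, which can become their new host.

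**Lemma 5 (Joining).** Let two families and a map $b\mapsto b'$ be given, and let $0<\beta<1/2$. In $O(\kappa^8ht\log(G/\beta))$ rounds, with probability at least $1-\beta$, the network elects $G$ distinct hosts such that host $b$ knows record $b$ of the first family and record $b'$ of the second. Each packet contains at most $2u$ records and $G$ labels.

*Proof:* See Appendix C. ∎

### C. Correcting the Residual

The network maintains integers $e_1,\dots,e_N$, stored as a family of $G$ *blocks* of at most $2N/G$ pairs $(\ell,e_\ell)$ each. Every agent holds

$$
y=\sum_\ell(1-e_\ell)x_\ell. \tag{9}
$$

Initially $y=0$ and $e=\mathbf 1$, and agents $1,\dots,G$ host blocks of consecutive labels. A *stage* has six steps.

1. Spread the blocks.
2. Run a relay with $v=\lfloor\delta G\rfloor$ samples, in which the item of agent $\ell$ is $(\ell,x_\ell)$.
3. If an agent holds a block and exactly one of its samples has a label $\ell$ in that block, it forms a *parcel* with vector $e_\ell x_\ell$ and list $(\ell)$. Every other agent forms the zero vector with an empty list.
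4. Run $h$ relays with two samples on the parcels. After each relay, add the two vectors and concatenate the two lists.
5. Choose $G$ distinct *collectors* uniformly from the shared string. They flood their vectors, and every agent adds these to $y$.
6. Replace $e_\ell$ by $e_\ell(1-m_\ell)$, where $m_\ell$ is the number of occurrences of $\ell$ in the collectors' lists.

Steps 5 and 6 together preserve (9).

To carry out step 6, index the records by $\{0,1\}^{\log_2G}$ and give every label a fresh uniform *address* in this set. For $r=1,\dots,\log_2G$, join each record $b$ with the record whose index differs in bit $r$. The new host keeps the labels whose addresses agree with $b$ in that bit, adding the counts of equal labels. Perform this routing once for the blocks and once for the collectors' lists. A final join of equally indexed records brings $e_\ell$ and $m_\ell$ to the same host, and the address classes become the new blocks.

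**Lemma 6 (Contraction).** Conditioned on the state at the start of a stage, every $\ell$ satisfies

$$
\mathbb E(1-m_\ell)^2\le1-\delta^4,\qquad \mathbb Em_\ell^2\le3.
$$

*Proof:* See Appendix D. ∎

**Theorem 1 (Exact averaging).** Fix $\zeta\ge1$. There is a constant $C=C(\zeta)$ such that the following holds with $P=(2t\kappa\log_2 2N)^C$. Under Assumption 1, for every integer $1\le G\le\sqrt N$ there is a strategy, depending only on $(N,t,\kappa,G,\zeta)$, with

$$
T\le P,\qquad d\le PG,\qquad B\le PN/G. \tag{10}
$$

On every $(t,\kappa)$-balanced sequence, with probability at least $1-N^{-\zeta}$, all agents output exactly $\bar x$ after $T$ rounds.

*Proof:* See Appendix E. ∎

**Corollary 1 (Centralized performance).** Let Assumptions 1 and 2 hold with known $\kappa_0,1/g=\widetilde O(1)$, and fix $\zeta\ge1$. Consider a centralized method that accesses the agents through $n$ successive averages of vectors in $\mathbb R^M$. With probability at least $1-nN^{-\zeta}$, every agent reproduces its iterates exactly, using $\widetilde O(n)$ rounds and packets of $\widetilde O(M+\sqrt{MN})$ real numbers and bits.

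*Proof:* Apply Lemma 1 and Theorem 1 to each average, with a larger $\zeta$ and $G=\max\{1,\lfloor\sqrt{N/M}\rfloor\}$. ∎

For example, gradient descent on a smooth, strongly convex sum of local costs converges geometrically to the minimizer of the *unweighted* sum. With stochastic gradients, the fusion weights are exactly $1/N$, so neither $\bar p$ nor $P_p$ affects the iterates. The price is the polylogarithmic number of rounds per iteration.

## IV. Limits of Short Packets

### A. Linear Strategies

The converse concerns networks in which every individual link is rare.

**Assumption 3 (Hidden audiences).** The packet of agent $\ell$ in round $i$ produces $n_\ell(i)$ copies. The *audience* sequences $n_\ell=(n_\ell(i))_{i\le T}$ are independent across agents, with arbitrary dependence over time. Given the audiences, each copy from $\ell$ independently reaches one agent, which is $k$ with probability $q_{\ell k}$. The matrix $[q_{\ell k}]$ is doubly stochastic, and its entries are at most $1/D$. The agents know these laws but observe only the copies they receive. ∎

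In a *linear strategy*, every payload entry and every output is a linear combination, with scalar weights, of the agent's datum and all payload entries that it has received. The weights and the outgoing header are arbitrary functions of the shared string, the agent's label, the round, and the received headers. Weights may be negative. Since they are scalars, we may take $M=1$.

Fix an agent and write its output after $T$ rounds as $\langle c,x\rangle$. For diffusion after consensus, $N\,\mathbb E\|c-\mathbf 1/N\|^2=N\,\mathrm{Tr}(P_p)-1$, so the error of $c$ extends the quantity that appears in [2].

**Definition 2 (Condition number).** The condition number $\chi$ of a run is given by

$$
\chi^2=N\sum_\theta\Big\|\theta\frac{\partial c}{\partial\theta}\Big\|^2, \tag{11}
$$

where the sum is over all weights used in the run, treated as separate variables. ∎

Thus $\chi$ measures the sensitivity of the output to small relative errors in the weights. Let $C_\ell$ be the sum, over computation paths from $x_\ell$ to the output, of the absolute products of their weights. We have $|\theta\,\partial c_\ell/\partial\theta|\le C_\ell$, and each path has at most $T+1$ weights. Therefore

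$$
\chi^2\le(T+1)N\sum_\ell C_\ell^2. \tag{12}
$$

For nonnegative weights $C_\ell=c_\ell$, so accuracy implies good conditioning.

### B. Lower Bound

**Theorem 2 (Audiences cannot be compensated).** Let Assumptions 1 and 3 hold. Let $r_\ell$ be any function of $n_\ell$ such that

$$
\mathbb E[r_\ell\,n_\ell(i)]=0\qquad(i=1,\dots,T). \tag{13}
$$

Let the integer $K\ge2$ bound $T$, $\log_2N$, all $n_\ell(i)$ and all $|r_\ell|$. Consider a linear strategy whose weights are bounded in magnitude by $2^K$, with $d,B\ge1$ and

$$
\vartheta\triangleq d^2(B+d^2)/D\le1.
$$

Then, for an absolute constant $C_0\ge2$,

$$
\mathbb E\,\frac{|\langle c,r\rangle|}{1+\chi}\le K^{C_0}\vartheta^{1/6}. \tag{14}
$$

*Proof:* See Appendices F and G. ∎

Now take $r_\ell=1-\sum_ib_{\ell,i}n_\ell(i)$, with the coefficients that minimize $\mathbb Er_\ell^2$. Then (13) holds and $\mathbb Er_\ell=\mathbb Er_\ell^2$. Define $\Xi=\frac1N\sum_\ell\mathbb Er_\ell^2$.

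**Corollary 2 (Error floor).** Under the conditions of Theorem 2, suppose that $\chi_0\ge1$ and $K^{C_0}\chi_0\vartheta^{1/6}/\Xi\to0$. Then, for every fixed $\beta>0$,

$$
\mathbb P\big(\chi\le\chi_0\ \text{ and }\ N\|c-\mathbf 1/N\|^2\le(1-\beta)\Xi\big)\to0. \tag{15}
$$

For nonnegative weights, take $\chi_0=2\sqrt{T+1}$; the event $\chi\le\chi_0$ can then be omitted.

*Proof:* We have $\vartheta\ge1/N$. By Chebyshev's inequality, both $\frac1N\sum r_\ell$ and $\frac1N\|r\|^2$ equal $(1+o(1))\Xi$ in probability. By (14) and Markov's inequality, $\langle c,r\rangle=o(\Xi)$ in probability on $\{\chi\le\chi_0\}$. Now use $\langle\mathbf 1/N-c,r\rangle\le\|c-\mathbf 1/N\|\,\|r\|$. The last assertion follows from (12) and $\Xi\le1$. ∎

For independent, identically distributed audiences with squared coefficient of variation $\gamma$, one finds $\Xi=\gamma/(T+\gamma)$. If each agent instead has a fixed hidden delivery probability $\pi$, Jensen's inequality gives $\Xi\ge\mathrm{Var}(\pi)/\mathbb E\pi^2$. In that case the floor does not decay within the range of $T$ covered by Corollary 2.

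Both theorems apply to *lossy uniform gossip*, in which every packet is independently lost with probability $1/2$ and otherwise reaches one uniformly chosen agent.

**Corollary 3 (Cost of exactness).** On lossy uniform gossip:

1. For every $1\le G\le\sqrt N$, there is a linear strategy with $T=\widetilde O(1)$, $d=\widetilde O(G)$, $B=\widetilde O(N/G)$ and weights bounded by $2^{\widetilde O(1)}$. With probability tending to one, it is exact and has $\chi=\widetilde O(1)$.
2. Suppose that a linear strategy has $T=N^{o(1)}$ and weights bounded by $2^{N^{o(1)}}$. If it is exact with $\chi\le N^{o(1)}$, with probability bounded away from zero, then (2) holds.

*Proof:* Let each agent give equal weight to itself and to each received copy. The row sums are at most $2$. By symmetry and Jensen's inequality, $\bar A=(1-g)I+g\mathbf 1\mathbf 1^{\mathsf T}/N$ with $g\ge1/5$. Part 1 follows from Lemma 1, Theorem 1, and the last paragraph of Appendix E. Part 2 follows from Corollary 2 with $D=N$ and $\Xi=1/(T+1)$. ∎

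## V. Conclusion

On balanced networks, labeled agents with shared randomness can remove the errors caused by random combination weights exactly. They need no acknowledgments, and packets of size about $M+\sqrt{MN}$ replace packets of size $M+N$. For fast, well-conditioned linear strategies, a polynomial overhead remains necessary even on lossy uniform gossip. For scalar data, the best packet-size exponent in that class lies between $1/4$ and $1/2$. Determining it, and removing the linearity and conditioning requirements from the converse, are left open.

## Appendix A: Proof of Lemma 1

Let $L_i=I+\eta(A_i-I)$ and $\bar L=\mathbb EL_i$, and let $\Phi$ denote products of the $L_i$. Define $|y|_*=\max_\ell|y_\ell|/\bar p_\ell$. Since $\bar L\ge0$ and $\bar L\bar p=\bar p$, multiplication by $\bar L$ does not increase this norm.

Fix $j$ and put $y_s=\Phi_{j-s,j}\bar p$. Then

$$
y_s-\bar p=\eta\sum_{r\le s}\bar L^{s-r}(A_{j-r+1}-\bar A)y_{r-1}.
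$$

The terms are martingale differences. As long as $|y_{r-1}|_*\le2$, each has norm at most $2\eta\kappa_0^3$. Stop at the first deviation larger than $1/3$. Azuma's inequality and a union bound give

$$
\mathbb P\Big(\max_{s\le t}|y_s-\bar p|_*>\tfrac13\Big)\le2tN\exp\Big(-\frac1{72t\eta^2\kappa_0^6}\Big). \tag{16}
$$

Outside this event, the row sums of $\Phi_{j-s,j}$ are at most $\frac43\kappa_0^2$.

In the $\bar p$-weighted norm, Jensen's inequality gives $\|A_i^{\mathsf T}y\|^2\le\kappa_0^3\|y\|^2$. Apply this to centered $y$ and use (3). For $\eta\le g/(4\kappa_0^3)$,

$$
\mathbb E\,\mathrm{Var}_{\bar p}(L_i^{\mathsf T}y)\le(1-2\eta g+4\eta^2\kappa_0^3)\mathrm{Var}_{\bar p}(y)\le(1-\eta g)\mathrm{Var}_{\bar p}(y).
$$

Start from the $\ell$-th basis vector. By Markov's inequality, all entries of row $\ell$ of $\Phi_{j-t,j}$ are within $1/(6\kappa_0N)$ of their $\bar p$-mean, except with probability $36\kappa_0^3N^3e^{-\eta gt}$. That mean is $(y_t)_\ell$. Outside both exceptional events, these entries therefore lie in $[\bar p_\ell/2,\,3\bar p_\ell/2]$.

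Finally, put $\rho=\log(2N\kappa_0/g)$, $\eta=g/(C_2\kappa_0^6\rho^2)$ and $t=\lceil C_1\rho/(\eta g)\rceil$. Choose $C_1$, and then $C_2$, large in terms of $\zeta$, and take a union bound over $\ell$ and $j$. ∎

## Appendix B: Proof of Lemma 3

Bound (6) holds at $i=1$ by balance. It propagates because each later step doubles a convex combination.

Let $Y_i$ and $Z_i$ be the suprema over flat $\alpha$ of $\mathbb E\langle\alpha,X_i\rangle^2$ and $\mathbb E\langle\alpha,X_i^2\rangle$, respectively. Every column of $\Phi$ is flat, and so is $\Phi\alpha$. Conditioning on $X_i$ and applying (5) gives

$$
Y_{i+1}\le4Y_i+\frac{2\kappa(1+\varepsilon)}NZ_i,\qquad Z_{i+1}\le2(1+\varepsilon)Z_i+2Y_i.
$$

Write $Y_i=y_i\kappa^24^i/N^2$ and $Z_i=z_i\kappa2^i/N$. Then $y_0,z_0\le1$ and

$$
y_{i+1}\le y_i+(1+\varepsilon)2^{-i-1}z_i,\qquad z_{i+1}\le(1+\varepsilon)z_i+\kappa2^iy_i/N.
$$

Since $\varepsilon h\le\delta$ and $\kappa2^h/N\le\delta$, induction gives $z_i\le e^\delta(1+3\delta)\le3/2$ and $y_i\le3$. This proves (7).

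For $F_i=\max_k\mathbb EX_i(k)(X_i(k)-1)$, we have $F_0=0$, and (5) gives $F_{i+1}\le2F_i+2\varepsilon Z_i+2Y_i$. Hence

$$
F_h\le\frac{\kappa2^h}N\Big(2\varepsilon h+\frac{3\kappa2^h}N\Big),
$$

which proves (8). ∎

## Appendix C: Proofs of Lemmas 4 and 5

*Spreading.* Let $J_i^b(k)$ indicate that agent $k$ has record $b$ after $i$ relays, and let $J_i=\sum_bJ_i^b$. Each $J_i^b$ is bounded by the doubling process started at its host. The second-moment bound thus follows from (7) with uniform $\alpha$.

For the mean, note that

$$
J^b_{i+1}(k)=J_i^b(\sigma_{k,1})+J_i^b(\sigma_{k,2})-J_i(\sigma_{k,1})J_i^b(\sigma_{k,2}).
$$

By (5), (7) and the Cauchy–Schwarz inequality, the last product has expectation at most $3G\kappa^24^i/N^2+\varepsilon\kappa2^i/N$. In the first relay, each sample contains record $b$ with probability at least $1/(\kappa N)$. Iterating gives

$$
\frac N{2^h}\min_k\mathbb EJ_h^b(k)\ge\frac1\kappa-\frac{3\kappa^2\lambda+\kappa\varepsilon h}2\ge\frac1\kappa-2\kappa\delta\ge\frac1{2\kappa}.
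$$

This proves Lemma 4.

*Joining.* An attempt spreads the two families independently from their original hosts, producing sets $S_b$ and $S'_b$. It then relays the resulting second-family items with one sample. An agent in $S_b$ volunteers for index $b$ if its sample contains record $b'$ and it has not already been elected. For every unfilled index, flooding the smallest volunteer label elects a host. The elected hosts are distinct because the $S_b$ are disjoint.

Put $n_0=2^h/(4\kappa)$. Our parameters give $n_0\ge8\kappa^3\sqrt N$. By Lemma 4 and the Paley–Zygmund inequality, both $|S_b|\ge n_0$ and $|S'_{b'}|\ge n_0$ hold with probability at least $(48\kappa^4)^{-2}$.

Condition on such sets, and let $Z$ count the volunteers for $b$. At least $n_0-G\ge n_0/2$ agents are eligible, so $\mathbb EZ\ge n_0^2/(2\kappa N)\ge1$. By (5),

$$
\mathbb EZ^2\le(\mathbb EZ)^2+(1+\varepsilon)\mathbb EZ,
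$$

and therefore $\mathbb P(Z>0)\ge1/3$. Repeating the attempt $O(\kappa^8\log(G/\beta))$ times proves Lemma 5. ∎

## Appendix D: Proof of Lemma 6

Fix $\ell$, and let $b$ be its block. Let $J$ be the number of parcels formed for $\ell$ in step 3. Let $\bar J\ge J$ be the number of samples equal to $\ell$ among the agents of $S_b$.

A sample lies in block $b$ with probability at most $2\kappa/G$. Given that one sample equals $\ell$, (5) shows that another sample of the same agent lies in the block with probability at most $2\kappa\delta+\varepsilon\le1/2$. Thus $\mathbb EJ\ge\mathbb E\bar J/2$. By Lemma 4, (5), and $\delta G/2\le v\le\delta G$,

$$
\mathbb E\bar J\ge\frac{\delta\lambda}{4\kappa^2},\qquad
\mathbb E\bar J(\bar J-1)\le3\kappa^4\delta^2\lambda^2+\varepsilon\,\mathbb E\bar J\le2\delta\,\mathbb E\bar J.
$$

Consequently,

$$
\mathbb EJ\ge\frac{\delta\lambda}{8\kappa^2},\qquad \mathbb EJ(J-1)\le4\delta\,\mathbb EJ. \tag{17}
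$$

Let $\omega_k$ be the multiplicity with which the initial parcel of agent $k$ reaches the collectors. These variables are independent of steps 1–3. Each is the sum of a doubling process $X_h$ over a uniform set of $G$ agents. Lemma 3 gives

$$
\lambda/\kappa\le\mathbb E\omega_k\le\kappa\lambda,\qquad
\mathbb E\omega_k(\omega_k-1)\le5\delta\kappa\lambda+3\kappa^2\lambda^2\le8\delta\kappa\lambda.
$$

In particular, $\mathbb E\omega_k\omega_{k'}\le2\kappa\lambda$ by the Cauchy–Schwarz inequality.

Now $m_\ell$ is the sum of $\omega_k$ over the $J$ agents that formed a parcel for $\ell$. By (17),

$$
\mathbb Em_\ell\ge\frac\lambda\kappa\mathbb EJ,\qquad
\mathbb Em_\ell(m_\ell-1)\le16\delta\kappa\lambda\,\mathbb EJ\le\tfrac12\mathbb Em_\ell.
$$

It follows that

$$
\mathbb E(1-m_\ell)^2\le1-\tfrac12\mathbb Em_\ell\le1-\frac{\delta\lambda^2}{16\kappa^3}\le1-\delta^4.
$$

Also, $(\mathbb Em_\ell)^2\le\mathbb Em_\ell^2\le\frac32\mathbb Em_\ell$, which gives $\mathbb Em_\ell^2\le3$. ∎

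## Appendix E: Proof of Theorem 1

If $\sqrt N<4\delta^{-3}$, or if $N$ is below a constant depending on $\zeta$, flooding all data satisfies (10). Otherwise, change $G$ by a factor $\mathrm{poly}(\kappa)$ to meet the conditions of Section III. Run $R=\lceil(\zeta+2)\delta^{-4}\log N\rceil$ stages.

*Failures.* After $r$ routing steps, a record contains labels from $2^r$ original records, each of size at most $2N/G$. Each distinct label is retained independently with probability $2^{-r}$. By Chernoff's inequality, a given record exceeds $4N/G$ entries with probability at most $e^{-N/(3G)}$. The same bound applies to a final address class exceeding $2N/G$ entries.

Declare failure if one of these events occurs or a join fails. In that case agents discard whatever exceeds the size limits. There are polynomially many such events. Taking $\beta$ in Lemma 5 to be a sufficiently small power of $1/N$ makes the total failure probability at most $N^{-\zeta}/2$.

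*Exactness.* For the analysis, set $e=0$ after a failure. Lemma 6 gives $\mathbb E\|e\|^2\le N(1-\delta^4)^R\le N^{-\zeta-1}$ at the end. Since $e$ has integer entries, it vanishes except with this probability. By (9), $y/N=\bar x$ with probability at least $1-N^{-\zeta}$.

*Resources.* A stage uses $O(\log N)$ relays and joins. Payloads contain at most $\max\{Gu,2u\}$ vectors. Lists have at most $2^h\le N/G$ entries, so $m_\ell\le N$ and each $e_\ell$ has $O(R\log N)$ bits. Headers therefore have $O(uR(N/G+G)\log N)$ bits. This proves (10).

*Conditioning.* In a run without failure, $NC_\ell$ is at most the sum over stages of $|e_\ell|m_\ell$. By Lemma 6, its second moment on that event is at most $3R^2$. Hence (12) bounds the expectation of $\chi^2$ on that event by $3(T+1)R^2$. Markov's inequality gives the conditioning claim in Corollary 3. ∎

## Appendix F: A Comparison Lemma

In this appendix and the next, $a\lesssim b$ means $a\le K^{O(1)}b$ with an absolute exponent. For two laws with densities $p,p^*$, let $\mathsf h^2=\int(\sqrt p-\sqrt{p^*})^2$. This is at most their relative entropy. The Cauchy–Schwarz and triangle inequalities give

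$$
|\mathbb EF-\mathbb E^*F|\le\mathsf h\sqrt{2(\mathbb EF^2+\mathbb E^*F^2)},\qquad
\mathbb E^*X\le2\mathbb EX+2a\mathsf h^2\quad(0\le X\le a). \tag{18}
$$

Let $\mathcal F_0$ consist of the audiences and all random strings chosen in advance. Let $\mathcal F_i$ also include the destinations of the copies in rounds up to $i$. Let $\Theta$ be a discrete random variable, which may depend on the entire run. Give each packet of round $i$ a *mark* of $b\ge1$ bits, determined by $(\mathcal F_{i-1},\Theta)$.

The *record* $Y_k$ is the multiset of marks of the copies received by agent $k$. The *ghost record* $Y_k^*$ is drawn afresh: given everything else, it includes each copy from $\ell$ independently with probability $q_{\ell k}$.

A *sparse sample* selects each triple $(\ell,i,j)$, $j\le K$, independently with probability $1/D$. For each selected triple, it reports whether $j\le n_\ell(i)$, together with the packet's mark. Its entropy is $\lesssim Nb/D$. Keeping each reported copy with probability $Dq_{\ell k}$ produces a ghost record.

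**Lemma 7 (Ghost records).** Let $\mathsf h_k$ be the distance between the laws of $(\mathcal F_0,\Theta,Y_k)$ and $(\mathcal F_0,\Theta,Y_k^*)$. Then

$$
\sum_k\mathsf h_k^2\lesssim H(\Theta)+Nb/D.
$$

*Proof:* Draw a sparse sample, and replace the real receptions by ghost receptions one round at a time, starting from the last.

Consider round $i$. Let $Z$ consist of $\Theta$ and the part of the sample from later rounds. Let $X_k$ be the vector indicating which copies of round $i$ reach $k$. Given $(\mathcal F_{i-1},Z)$, its ghost replacement has the law of $X_k$ given $\mathcal F_{i-1}$ alone. By data processing, the squared distance caused by this replacement is at most $I(X_k;Z\mid\mathcal F_{i-1})$.

Condition on $\mathcal F_{i-1}$, and let $w_1,w_2,\dots$ be the independent destinations in round $i$. The chain rule gives

$$
I(X_k;Z)\le\sum_jI\big(1\{w_j=k\};Z,w_{<j}\big).
$$

Put $\phi(a,q)=a\log(a/q)-a+q$. For $a,q\in[0,1]$ we have $(a-q)^2/2\le\phi(a,q)\le(a-q)^2/q$. The condition $\vartheta\le1$ gives $q_{\ell k}\le1/2$. For $q\le1/2$, the binary relative entropy satisfies

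$$
\phi(a,q)+\phi(1-a,1-q)\le5\phi(a,q).
$$

Summing $\phi$ over $k$ gives the relative entropy of the full destination. Therefore

$$
\sum_kI(X_k;Z)\le5\sum_jI(w_j;Z\mid w_{<j})\le5H(Z).
$$

The triangle inequality over the $T$ replacements completes the proof. ∎

## Appendix G: Proof of Theorem 2

We run the strategy on $r$ with random signs, which keeps every payload entry small. We then show that suitable local estimates of these entries almost obey the same recursion, but with half of the inputs removed.

### 1) Signs and scales

Since $d\le N$ and the weights are bounded, there is $W=2^{K^{O(1)}}\ge N$ that bounds the number of weights and every sum of absolute path products.

Draw independent uniform sign vectors $\xi^0,\dots,\xi^p\in\{\pm1\}^N$, where $p$ is a sufficiently large power of $K$. Enlarge the headers to include the sender, the round, and a simulation of the strategy on the inputs $\xi^1,\dots,\xi^p$. Round the simulated entries to multiples of $W^{-4}$, so that their accumulated errors are at most $W^{-2}$. The new headers have $\lesssim B+d$ bits, and the weights are unchanged.

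For a payload entry with coefficient vector $v$ and simulated values $\hat y^j$, define

$$
u=\sum_\ell v_\ell\,\xi^0_\ell r_\ell,\qquad s=p\Big(\max_{1\le j\le p}|\hat y^j|+2W^{-2}\Big).
$$

The scale $s$ can be read from the header, and $\mathbb E_\xi s^2\lesssim\|v\|^2+W^{-4}$. The Paley–Zygmund inequality gives $\mathbb P(|\langle v,\xi^j\rangle|\ge\|v\|/2)\ge3/16$. With Hoeffding's inequality,

$$
\mathbb P(|u|>s)\le(13/16)^p+2e^{-p^2/(8K^2)}\le W^{-10}.
$$

Let $z$ be $u/s$ clipped to $[-1,1]$ and rounded to a multiple of $1/N$, and put $\rho=u/s-z$. Since always $|u|/s\le KW^3$, we have $\mathbb E\rho^2\lesssim N^{-2}$.

For a packet $g=(k,i)$, write $u_g,s_g,z_g,\rho_g$ for the resulting $d$-vectors, and $n_g=n_k(i)$. Let $\Omega$ consist of the shared string, all sign vectors, and the audiences of the agents with $\xi^0_k=-1$.

### 2) Local estimates

Let $\mathbb E_g[\,\cdot\mid\cdot\,]$ denote conditional expectation under the finite measure $n_g\,d\mathbb P$. Start with $\Theta^0$ empty and with the *tag* $\tau_g^0$ equal to the enlarged header. For $m\ge1$, define the following objects recursively.

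- $\Theta^m$ consists of $\Theta^{m-1}$, a fresh sparse sample of the tags $\tau^{m-1}$, and a fresh set of agents together with their audiences. Each agent is included in this set with probability $1/D$.
- $V_g^{m-1}$ is the multiset of tags $\tau^{m-1}$ on the copies that agent $k$ received before round $i$.
- $\mathcal V_g^m=\sigma(\Omega,\Theta^m,V_g^{m-1})$ and $\mu_g^m=\mathbb E_g[z_g\mid\mathcal V_g^m]$.
- $\hat z_g^m$ is $\mu_g^m$ rounded to multiples of $1/N$, and $\tau_g^m=(\tau_g^{m-1},\hat z_g^m)$.

Conditional expectations of bounded variables are chosen to obey the same bounds everywhere. The tag $\tau_g^m$ is $\mathcal V_g^m$-measurable. It is also determined by $(\mathcal F_{i-1},\Theta^m)$, so tags can serve as marks.

Let $L=\lceil d\vartheta^{-1/3}\rceil$ and $\mathcal H=NL(B+Ld)/D$. Then $H(\Theta^{L+2})\lesssim\mathcal H$ and

$$
d\mathcal H+Nd/L\lesssim N\vartheta^{1/3}. \tag{19}
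$$

Under $n_g\,d\mathbb P$, the sequence $\mu_g^m$ is a martingale in $[-1,1]^d$. Its increments are orthogonal, so some $m\le L$ satisfies

$$
\sum_g\mathbb E\,n_g\big(\|\mu_g^{m+1}-\hat z_g^m\|^2+\|\mu_g^{m+2}-\hat z_g^m\|^2\big)\lesssim N\vartheta^{1/3}. \tag{20}
$$

Fix this $m$. Write $\mathcal V_g=\mathcal V_g^{m+1}$ and $\hat z=\hat z^m$.

### 3) The receiver learns little beyond the tag

Let $N_{ge}$ be the number of copies of packet $e$ in $V_g^m$. Define

$$
f_{ge}=\mathbb E_g\big[1\{N_{ge}>0\}(z_e-\hat z_e)\mid\mathcal V_g\big].
$$

This is a function of $(\Omega,\Theta^{m+1},V_g^m)$ with entries in $[-2,2]$. By the definition of conditional expectation,

$$
\mathcal A\triangleq\sum_{g,e}\mathbb E\,n_gN_{ge}\|f_{ge}\|^2=\sum_{g,e}\mathbb E\,n_gN_{ge}\langle f_{ge},z_e-\hat z_e\rangle. \tag{21}
$$

Let $\mathcal A^*$ and $\mathcal B^*$ be the first and second sums, respectively, evaluated on ghost records with the same functions $f_{ge}$.

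A real or ghost record has more than $x$ copies with probability at most $2^{-x}$ for $x\ge6K^2$. Discarding records longer than $6K^2$ thus changes each sum by $\lesssim d$. On the remaining records, let $X_k$ and $F_k$ be the contributions of agent $k$ to the two sums. Then $X_k\lesssim d$ and $F_k^2\lesssim dX_k$. Apply (18) and Lemma 7, with $\Theta=\Theta^{m+1}$ and marks $(\tau^m,z)$:

$$
\mathcal A^*\lesssim\mathcal A+d\mathcal H,\qquad
|\mathcal A-\mathcal B^*|\lesssim\sqrt{d\mathcal H(\mathcal A+d\mathcal H)}. \tag{22}
$$

We now bound $\mathcal B^*$. A ghost record of $k$ includes a given copy of $e=(\ell,i')$ with probability $q_{\ell k}$, independently of the other copies. It includes another copy of the same packet with probability at most $K/D$. Define

$$
F_{ke}=\sum_{i>i'}n_k(i)\,f_{(k,i),e},
$$

evaluated on the ghost record after deleting all copies of $e$ and inserting one tag $\tau_e^m$. Then

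$$
\Big|\mathcal B^*-\sum_e\mathbb E\,n_e\Big\langle\sum_kq_{\ell k}F_{ke},\,z_e-\hat z_e\Big\rangle\Big|\lesssim\frac{Nd}D,\qquad
\sum_{e,k}q_{\ell k}\,\mathbb E\,n_e\|F_{ke}\|^2\lesssim\mathcal A^*+\frac{Nd}D. \tag{23}
$$

Generate the ghost records from the newest sparse sample in $\Theta^{m+2}$, and let $\mathcal U$ be the newest set of agents in $\Theta^{m+2}$. Averaging over the coins that thin the sample, put

$$
\varphi_e=\mathbb E_{\rm coins}\sum_{k\in\mathcal U}Dq_{\ell k}F_{ke}.
$$

The set $\mathcal U$ is independent of the other variables in (23). Hence $\varphi_e$ can replace $\sum_kq_{\ell k}F_{ke}$ without changing the expectation there. Since $Dq_{\ell k}\le1$,

$$
\mathbb E\,n_e\|\varphi_e\|^2\le2\sum_kq_{\ell k}\,\mathbb E\,n_e\|F_{ke}\|^2.
$$

Moreover, $\varphi_e$ is determined by $(\Omega,\Theta^{m+2},\tau_e^m)$, so it is $\mathcal V_e^{m+2}$-measurable. Consequently,

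$$
\mathbb E\,n_e\langle\varphi_e,z_e-\hat z_e\rangle=\mathbb E\,n_e\langle\varphi_e,\mu_e^{m+2}-\hat z_e\rangle.
$$

Apply the Cauchy–Schwarz inequality, and combine (19), (20), (22) and (23). With $E=N\vartheta^{1/3}$, we obtain $\mathcal A\lesssim\sqrt{E(\mathcal A+E)}$. Thus

$$
\mathcal A\lesssim N\vartheta^{1/3}. \tag{24}
$$

### 4) The sender learns little about its audience

For $g=(k,i)$, let $f_{g0}=1\{\xi_k^0=1\}\,\mathbb E_g[r_k\mid\mathcal V_g]$. As in (21),

$$
\mathcal A_0\triangleq\sum_g\mathbb E\,n_gf_{g0}^2=\sum_g\mathbb E\,n_gr_kf_{g0}.
$$

First replace the record of $k$ by a ghost record generated from $\Theta^{m+2}$. Then replace $n_k$ by a conditionally independent copy given $\Omega$. The audiences are independent given $\Omega$, so

$$
\sum_kI(n_k;\Theta^{m+2}\mid\Omega)\le H(\Theta^{m+2}).
$$

By this and Lemma 7, the squared distances caused by the two replacements sum to $\lesssim\mathcal H$. After the replacements, the second sum defining $\mathcal A_0$ vanishes by (13). Inequalities (18) give $\mathcal A_0\lesssim\sqrt{\mathcal H(\mathcal A_0+\mathcal H)}$. Therefore

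$$
d\mathcal A_0\lesssim d\mathcal H\lesssim N\vartheta^{1/3}. \tag{25}
$$

### 5) The estimates follow the recursion

Put $U_g=\mathbb E_g[u_g\mid\mathcal V_g]$ and $x_k^-=-r_k1\{\xi_k^0=-1\}$. The weights used to compute packet $g$, and the scales of the packets that it uses, are $\mathcal V_g$-measurable. On $\{n_g>0\}$, the vector $U_g$ is therefore obtained by applying those weights to the operands

$$
x_k^-+f_{g0}\qquad\text{and}\qquad U_e+s_e\circ\Delta_{ge}.
$$

Here $\circ$ is the entrywise product, and

$$
\Delta_{ge}=f_{ge}+(\hat z_e-\mu_e^{m+1})+\mathbb E_g[\rho_e\mid\mathcal V_g]-\mathbb E_e[\rho_e\mid\mathcal V_e].
$$

Packets with $n_g=0$ do not affect the output. Thus $U$ is a run of the strategy on the input $x^-$ in which the operand of each weight $\theta$ is perturbed by $s_\theta\Delta_\theta$. For an agent's own datum we take $s_\theta=1$.

At the output, choose the perturbations so that all operands become zero. Their expected sum of squares, after division by the scales, is $\lesssim d$. Using $\sum_gn_gN_{ge}\le KTn_e$ together with (20), (24) and (25), we get

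$$
\mathbb E\sum_\theta\Delta_\theta^2\lesssim N\vartheta^{1/3}. \tag{26}
$$

Let $w_\theta$ be the derivative of the output with respect to the operand of $\theta$, and let $v_\theta$ be that operand's coefficient vector. Then $\theta\,\partial c/\partial\theta=w_\theta v_\theta$. The perturbed output is zero, so linearity gives

$$
0=\langle c,x^-\rangle+\sum_\theta w_\theta s_\theta\Delta_\theta. \tag{27}
$$

The original run does not depend on the signs. By step 1 and (11),

$$
\mathbb E_\xi\sum_\theta w_\theta^2s_\theta^2\lesssim(1+\chi^2)/N.
$$

The Cauchy–Schwarz inequality, (26) and (27) now give $\mathbb E\big[|\langle c,x^-\rangle|/(1+\chi)\big]\lesssim\vartheta^{1/6}$. Finally, $\mathbb E_\xi x^-=-r/2$, and Jensen's inequality yields (14). ∎

## References

[1] X. Zhao and A. H. Sayed, "Asynchronous adaptation and learning over networks—Part I: Modeling and stability analysis," arXiv:1312.5434.

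[2] X. Zhao and A. H. Sayed, "Asynchron
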